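\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Stability of MIMO PID With Time-Varying Differences Under Fast Sampling:
Exact Limits for a Finite Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backward difference preserves the stability of an ideal PID loop under fast sampling if the
product $CBK_D$ of the output, input, and derivative gain matrices is Schur. This note determines
how far that condition can be relaxed by linear difference formulas on $N+1$ samples that are exact
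for ramps. The scalar weights may vary arbitrarily with time and with the sampling period. Apart
from a boundary case, the sign of a Green function index decides whether one such formula serves all
stable loops for which the spectrum of $CBK_D$ lies in a given compact set of positive capacity.
For spectra in $[0,L]$, the threshold is $L=8$ with three samples and is asymptotic to
$2.2767\ldots N^2$. The optimal values for constant weights are $3$ and $0.4052\ldots N^2$.
Periodic weights suffice below the threshold. Above it, every formula destabilizes some scalar
integrator loop at arbitrarily small sampling periods.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{igital} proportional-integral-derivative (PID) controllers estimate the output
derivative from a few stored samples. For plants of relative degree one, the choice of estimate
affects stability at every sampling rate. Liu, Wu, and Zhang \cite{LWZ} made this precise for
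multi-input multi-output (MIMO) plants $(A,B,C)$ with derivative gain $K_D$. Under the two-point
backward difference and fast sampling, a stable ideal loop stays stable if $CBK_D$ has spectral
radius below one, and becomes unstable if the radius exceeds one. They point out that other
differentiators may behave differently. The present note asks how much can be gained by the best
linear formula on a given number of samples.

The sensitivity of derivative feedback to filters, delays, and difference approximations is well
documented \cite{GS,ANM,TM}. For difference formulas with constant weights, the relevant
characteristic polynomial is the one studied in delayed feedback control and in averaged fixed-point
iteration \cite{DK,DHKKS,DISS,Sol,EW}. The sharp result for real spectra is due to Dmitrishin and
Khamitova \cite{DK}. In the present notation, it says that $N$ constant weights can stabilize the
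interval $[0,L]$ up to $L=\cot^2(\pi/(2N+2))$ and no further. Time variation is known to improve
gain margins and delayed feedback \cite{KPT,LZK}, so this bound need not apply to weights that
change from sample to sample.

We find the bound that does apply. It is about $5.6$ times larger for long windows. It is approached
by periodic nonnegative weights, and it cannot be exceeded by weights that are aperiodic, unbounded,
or tuned to the sampling period.

The reason is a count of zeros. Let $\nu$ be an eigenvalue of $CBK_D$. After $k$ samples, the
associated fast response is a polynomial in $\nu$ of degree at most $k$. Exactness for ramps forces
this polynomial to equal one at $\nu=-1$. A signal survives only by passing through the plant at
least once every $N$ samples, so the polynomial also has a zero of order at least $k/N$ at the
origin. These turn out to be the only constraints that matter.

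Polynomials with such a zero are the incomplete polynomials of Lorentz \cite{Lor}. Their growth and
the extremal role of Jacobi polynomials are classical \cite{SV,KL}, and on general sets they are
governed by the functional of Mhaskar and Saff \cite{MS,ST}. Combining iterates to form a small
polynomial is the idea of semi-iterative methods \cite{ENV}, and it also appears in predictive
control of maps \cite{DIS}. Our passage from polynomial norms to one unstable loop is in the spirit
of Leja's polynomial lemma \cite{Leja}. The contribution here is to show that stabilization with a
finite time-varying window is equivalent, apart from a boundary case, to an extremal problem for
incomplete polynomials. This gives matching constructions and impossibility results for the exact
sampled PID loop. We know of no earlier sharp threshold for arbitrary time-varying weights.

Section~\ref{sec:problem} defines the formulas. Section~\ref{sec:main} states the criterion and
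evaluates it for intervals and disks. Section~\ref{sec:examples} contains examples, and
Section~\ref{sec:filters} extends the interval bound to filters with fading memory.

\section{Problem Formulation}
\label{sec:problem}

The plant is $\dot x=Ax+Bu$, $y=Cx$, with $x\in\R^n$, $u\in\R^m$, and $y\in\R^p$. The gains are
$K_P,K_I,K_D\in\R^{m\times p}$. We write $\spec(\cdot)$ for the spectrum, $\rho(\cdot)$ for the
spectral radius, and $\|Q\|_\Omega$ for the supremum of $|Q|$ on $\Omega$.

\subsection{The Ideal PID Loop}

The ideal law is $u=-K_Py-K_Iz-K_D\dot y$ with $\dot z=y$. Following \cite{LWZ}, put
\[
 M_D\triangleq CBK_D,\qquad E\triangleq I_n+BK_DC,\qquad
 A_{\rm id}\triangleq\begin{bmatrix}E^{-1}(A-BK_PC)&-E^{-1}BK_I\\ C&0\end{bmatrix}.
\]
A \emph{loop} is a plant together with gains. It is \emph{admissible} if $E$ is nonsingular and
$A_{\rm id}$ is Hurwitz, that is, if the ideal closed loop is well posed and exponentially stable.
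The first condition is equivalent to $-1\notin\spec(M_D)$.

\subsection{Sampled Implementations With a Finite Window}

Let $h>0$, $x_k=x(kh)$, $y_k=Cx_k$, and $\delta_k\triangleq(y_k-y_{k-1})/h$. An \emph{$N$-step
formula} estimates the derivative by
\begin{equation}
 d_k=\sum_{j=0}^{N-1}a_{k,j}\,\delta_{k-j},\qquad \sum_{j=0}^{N-1}a_{k,j}=1 .
 \label{eq:formula}
\end{equation}
The real weights $a_{k,j}$ are arbitrary functions of $k$ and $h$. Every linear combination of
$y_k,\dots,y_{k-N}$ that differentiates all ramps $c_0+c_1t$ exactly has this form. The case $N=1$
is the backward difference, and we assume $N\ge2$ from now on.

With a zero-order hold and $\Gamma_h\triangleq\int_0^he^{At}dt$, the sampled loop is
\begin{equation}
 u_k=-K_Py_k-K_Iz_k-K_Dd_k,\qquad
 x_{k+1}=x_k+\Gamma_h(Ax_k+Bu_k),\qquad z_{k+1}=z_k+hy_k .
 \label{eq:loop}
\end{equation}
Its state is $(x_k,z_k,y_{k-1},\dots,y_{k-N})$, and the initial state is arbitrary.

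A formula \emph{covers} a set $\Omega\subset\C$ if, for each admissible loop of any dimensions with
$\spec(M_D)\subset\Omega$, there is $h^\star>0$ such that \eqref{eq:loop} is exponentially stable
for all $h\in(0,h^\star)$. The weights may be designed for $\Omega$, but not for the individual
loop. The bound $h^\star$ may depend on the loop. By \cite{LWZ}, the backward difference covers the
open unit disk $\mathbb D$.

\paragraph*{Problem statement}
Call $\Omega\subset\C\setminus\{-1\}$ a \emph{design set} if it is compact, symmetric about the real
axis, and of positive logarithmic capacity. The last condition holds whenever $\Omega$ contains an
arc. For given $N$, which design sets are covered by some $N$-step formula?

\section{Main Results}
\label{sec:main}

We first describe the fast responses that a window can produce. We then state the criterion and
compute the thresholds.

\subsection{Fast Polynomials}

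Given a formula and a value of $h$, define the \emph{fast polynomials} by
\begin{equation}
 P_k(\nu)=1\quad(k\le0),\qquad
 P_{k+1}(\nu)=-\nu\sum_j a_{k,j}P_{k-j}(\nu)\quad(k\ge0).
 \label{eq:fast}
\end{equation}
For $r\ge1$, let
\[
 \cP_{N,r}\triangleq\{Q\in\R[\nu]:\ \deg Q\le rN,\ \ \nu^r\text{ divides }Q,\ \ Q(-1)=1\}.
\]
Call $Q\in\cP_{N,r}$ \emph{realizable} if $Q=P_{rN}$ for some weights $a_{k,j}$, $0\le k<rN$, that
do not depend on $h$ and vanish for $j>k$. Such weights use no quotient older than $\delta_0$.

\begin{proposition}
\label{prop:poly}
The following hold for every $r\ge1$.
\begin{enumerate}
\item Every $N$-step formula satisfies $P_{rN}\in\cP_{N,r}$.
\item Every member of $\cP_{N,1}$ is realizable, products of realizable polynomials are realizable,
and the realizable members of $\cP_{N,2r}$ are dense in $\cP_{N,2r}$.
\item If $Q\in\cP_{N,r}$ is realizable, then the periodic extension of its weights covers
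$\{\nu:|Q(\nu)|<1\}$.
\end{enumerate}
\end{proposition}

The smallest norm in $\cP_{N,r}$ is described by Green functions. Put $\zeta(\nu)=1/(1+\nu)$, with
$\zeta(\infty)=0$. Let $S\subset\C\setminus\{-1\}$ be compact and of positive capacity. Let
$\sigma_S$ be the probability measure on $S$ that $\zeta$ maps to the equilibrium measure of
$\zeta(S)$, and set
\begin{equation}
 g_S(t)\triangleq\int\log|\zeta(t)-\zeta(\nu)|\,d\sigma_S(\nu)-\log\capa\zeta(S),\qquad t\ne-1 .
 \label{eq:green}
\end{equation}
Then $g_S$ is the Green function of the complement of $S$ with pole at $-1$, and $\sigma_S$ is
harmonic measure at $-1$. Frostman's theorem gives $g_S\ge0$ everywhere \cite[Chs.~3--5]{Ran}.
For a design set $\Omega$, define the index
\begin{equation}
 \Lambda_N(\Omega)\triangleq\sup_{S\subset\Omega}\Bigl(\frac{g_S(0)}{N}-g_S(\infty)\Bigr),
 \label{eq:index}
\end{equation}
where $S$ ranges over the compact subsets of positive capacity. The next statement is the
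Mhaskar--Saff theorem after a change of variable.

\begin{proposition}
\label{prop:extremal}
For every design set $\Omega$, the supremum in \eqref{eq:index} is attained, and
\[
 \lim_{r\to\infty}\frac1{rN}\log\min_{Q\in\cP_{N,r}}\|Q\|_\Omega=\Lambda_N(\Omega).
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:poly}.

\subsection{Stability and Instability for a Given Window}

A negative index provides a polynomial to which Proposition~\ref{prop:poly} applies. A positive
index makes all fast polynomials large, but this alone does not give an unstable loop. The point
where $P_k$ is large can move with $k$ and $h$. Moreover, the proportional and integral terms are
not negligible when the weights are unbounded. The second part of the theorem accounts for both
effects.

\begin{theorem}
\label{thm:criterion}
Let $\Omega$ be a design set.
\begin{enumerate}
\item If $\Lambda_N(\Omega)<0$, then $\Omega$ is covered by an $N$-step formula whose weights are
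periodic in $k$ and independent of $h$.
\item If $\Lambda_N(\Omega)>0$, then no $N$-step formula covers $\Omega$. More precisely, fix a
formula, a number $\gamma\in(0,\Lambda_N(\Omega))$, and a sequence of sampling periods $h_i>0$.
There is an admissible loop with $n=m=p\le2$ and $\spec(M_D)\subset\Omega$ such that, for infinitely
many $i$, the system \eqref{eq:loop} with $h=h_i$ has a solution satisfying
\begin{equation}
 \limsup_{k\to\infty}\frac1k\log|x_k|\ge\gamma .
 \label{eq:growth}
\end{equation}
If $\Omega\subset\R$, the plant can be taken to be the scalar integrator.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:criterion}.

\begin{remark}
If $\C\setminus\Omega$ is connected, then $g_S(\infty)>0$ for every $S\subset\Omega$, and the
critical window length is
\[
 N^\star(\Omega)=\sup_{S\subset\Omega}\frac{g_S(0)}{g_S(\infty)} .
\]
Among the integers $N\ge2$, those above $N^\star(\Omega)$ suffice and those below it do not. The
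boundary case $\Lambda_N(\Omega)=0$ is not decided here.
\end{remark}

\subsection{Exact Thresholds for Intervals and Disks}

We evaluate the criterion on the interval $[0,L]$ and on the disk
$\Delta_L\triangleq\{\nu:|\nu-L/2|\le L/2\}$. The interval contains the spectrum of a symmetric
$M_D$ with $0\preceq M_D\preceq LI$. The disk contains the spectrum whenever
$2M_D^\top M_D\preceq L(M_D+M_D^\top)$. For $L>0$, define
\begin{equation}
 V_N(L)\triangleq N\log\frac{N+\tau}{N-\tau}-\log\frac{\tau+1}{\tau-1},\qquad
 \tau=\sqrt{\frac{L+N^2}{L+1}}\in(1,N).
 \label{eq:V}
\end{equation}
This function decreases strictly from $+\infty$ to $-\infty$. Hence there are unique $L_N,D_N>0$
with
\[
 V_N(L_N)=0,\qquad V_N(D_N^2+2D_N)+N\log(1+2/D_N)=0 .
\]

\begin{theorem}
\label{thm:thresholds}
For every $N\ge2$, the following hold.
\begin{enumerate}
\item If $L<L_N$, then $[0,L]\cup\mathbb D$ is covered by a periodic $N$-step formula whose weights
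are nonnegative and independent of $h$.
\item If $L>L_N$, then every $N$-step formula makes some admissible scalar integrator loop with
$M_D\in[0,L]$ unstable at arbitrarily small sampling periods.
\item The disk $\Delta_L$ is covered by a periodic $N$-step formula if $L<D_N$, and by no $N$-step
formula if $L>D_N$.
\end{enumerate}
Moreover, $L_2=8$, $L_3=9+6\sqrt3$, and
\[
 \lim_{N\to\infty}\frac{L_N}{N^2}=\frac1{\tau_\infty^2-1}=2.2767\ldots,\qquad
 \lim_{N\to\infty}\frac{D_N}{N}=c_\infty=2.2334\ldots,
\]
where $\tau_\infty$ and $c_\infty$ are the positive solutions of $\tau=\coth\tau$ and
$c\arsinh c=1+\sqrt{1+c^2}$.
\end{theorem}

The proof is in Appendix~\ref{app:thresholds}. In particular, the least number of samples needed to
cover $[0,L]$ is asymptotic to $0.6627\ldots\sqrt L$. The constant $\sqrt{\tau_\infty^2-1}$ is the
Laplace limit, known from Kepler's equation.

\begin{remark}
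For constant weights, \eqref{eq:fast} has the characteristic polynomial
$\lambda^N+\nu\sum_ja_j\lambda^{N-1-j}$. The supremum of the $L$ for which it can be Schur
throughout $[0,L]$ is $\cot^2(\pi/(2N+2))$ \cite{DK,DHKKS}. It is Schur throughout $\Delta_L$
exactly when $1/L+\sum_ja_j\cos((j+1)t)>0$ for all real $t$, see \cite{DISS}. Fej\'er's sharp
inequality bounds a nonnegative trigonometric polynomial of degree $N$ by $N+1$ times its mean, so
the supremum for the disk is $N$. Table~\ref{tab:values} compares these values with
Theorem~\ref{thm:thresholds}.
\end{remark}

\begin{table}[ht]
\centering
\caption{Thresholds for formulas on $N+1$ samples (rounded)}
\label{tab:values}
\begin{tabular}{llcccc}
\hline
Set & Weights & $N=2$ & $N=3$ & $N=4$ & $N\to\infty$\\
\hline
$[0,L]$ & constant & $3$ & $5.83$ & $9.47$ & $0.405N^2$\\
$[0,L]$ & arbitrary & $8$ & $19.39$ & $35.33$ & $2.277N^2$\\
$\Delta_L$ & constant & $2$ & $3$ & $4$ & $N$\\
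$\Delta_L$ & arbitrary & $3.40$ & $5.66$ & $7.90$ & $2.233N$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The formula in part 1 is the ordinary backward difference at $N-1$ out of every $N$ instants. At the
remaining instant it takes a convex combination of the last $N$ quotients. A measurement error
bounded by $\varepsilon$ therefore changes $d_k$ by at most $2\varepsilon/h$, as for the backward
difference. Closed-loop transients can still be large, since $P_{N-1}(\nu)=(-\nu)^{N-1}$. We do not
optimize the transients, the period, or $h^\star$.
\end{remark}

\section{Examples and Counterexamples}
\label{sec:examples}

The first example shows that a short period already gives much of the improvement. The second shows
that, as a condition on the spectral radius alone, the condition of \cite{LWZ} is optimal among all
formulas \eqref{eq:formula}.

\subsection{A Formula on Three Samples}

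\begin{example}
The formula
\[
 d_k=\begin{cases}
 \delta_k,&k\text{ even},\\
 (\delta_k+4\delta_{k-1})/5,&k\equiv1\pmod4,\\
 (\delta_k+6\delta_{k-1})/7,&k\equiv3\pmod4
 \end{cases}
\]
covers $[0,6.3]$. This exceeds the threshold for constant weights even on four samples.
\end{example}

\begin{proof}
The weights realize $Q(\nu)=\nu^2(\nu-4)(\nu-6)/35$. Its nonzero critical points are
$(15\mp\sqrt{33})/4$, where it takes the values $0.95\ldots$ and $-0.74\ldots$. Also $Q(0)=0$ and
$Q(6.3)=0.78\ldots$. Thus $|Q|<1$ on $[0,6.3]$, and Proposition~\ref{prop:poly} applies.
\end{proof}

\subsection{A MIMO Counterexample for Every Window}

\begin{example}
Fix $R>1$ and any $N$-step formula, with $N$ arbitrary. Some admissible loop with at most two
channels and $\rho(M_D)=R$ is unstable at arbitrarily small sampling periods.
\end{example}

\begin{proof}
Take $S=\Omega=\{|\nu|=R\}$. The pole $-1$ lies inside this circle, so $g_S(\infty)=0$ and
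$g_S(0)=\log R$. Hence $\Lambda_N(\Omega)>0$. Apply Theorem~\ref{thm:criterion} with $h_i\to0$.
\end{proof}

\section{Relation to Filtered Derivatives}
\label{sec:filters}

A recursive filter has an infinite window, so Theorem~\ref{thm:criterion} does not apply to it. For
instance, $d_k=(1-\alpha)d_{k-1}+\alpha\delta_k$ has the fast multiplier $1-\alpha(1+\nu)$. This is
stable on any given interval $[0,L]$ once the time constant $1/\alpha$ exceeds $(L+1)/2$. The
natural restriction on a filter is therefore the rate at which it forgets.

For $\theta\ge1$ and $\kappa>1$, a \emph{$(\theta,\kappa)$-filter} is a rule
$d_k=\sum_{j\ge0}a_{k,j}\delta_{k-j}$ whose real weights satisfy, for all $k$ and $h$,
\begin{equation}
 \sum_{j\ge0}a_{k,j}=1,\qquad \sum_{j\ge0}|a_{k,j}|e^{(j+1)/\theta}\le\kappa .
 \label{eq:filter}
\end{equation}
Its initial memory is a bounded sequence $(\delta_k)_{k\le0}$.

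\begin{proposition}
\label{prop:filter}
Let $N=\lceil\theta\log(14\kappa)\rceil$ and $N'=\lfloor\theta\log\kappa\rfloor$. If $L>L_N$, then
for every $(\theta,\kappa)$-filter some admissible scalar integrator loop with $M_D\in[0,L]$ has
exponentially growing solutions at arbitrarily small sampling periods. If $N'\ge2$ and $L<L_{N'}$,
then some $(\theta,\kappa)$-filter covers $[0,L]$.
\end{proposition}

The proof is in Appendix~\ref{app:filter}. As $\kappa\to\infty$, both bounds are asymptotic to
$2.2767\ldots(\theta\log\kappa)^2$. Thus the same constant governs filters, with $\theta\log\kappa$
in place of the window length.

\section{Conclusion}

Apart from the case $\Lambda_N(\Omega)=0$, the sign of $\Lambda_N(\Omega)$ decides whether one
linear difference formula on $N+1$ samples can implement all admissible PID loops with
$\spec(CBK_D)$ in a design set $\Omega$. No such formula enlarges the unit bound on the spectral
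radius. When the spectrum is known to lie in a positive interval or in a disk tangent to the
imaginary axis, time variation raises the optimal thresholds for constant weights by factors that
tend to about $5.6$ and $2.2$. Periodic weights approach these limits, and no schedule exceeds them.
Nonlinear differentiators, and weights designed for an individual loop, are outside the scope of
these bounds.

\appendices
\section{Proofs of the Polynomial Results}
\label{app:poly}

\emph{Proof of Proposition~\ref{prop:poly}, part 1.}
Induction in \eqref{eq:fast} gives $\deg P_k\le k$ for $k\ge0$. It also gives $P_k(-1)=1$, because
the weights sum to one. We claim that $P_k$ vanishes at zero to order at least $\lceil k/N\rceil$.
This is trivial for $1-N\le k\le0$. If it holds up to $k$, then $P_{k+1}$ vanishes to order at least
$1+\lceil(k+1-N)/N\rceil=\lceil(k+1)/N\rceil$.

\emph{Part 2.}
Write $w=-\nu$. A member of $\cP_{N,1}$ has the form $Q=\sum_{i=1}^Nc_iw^i$ with $\sum_i c_i=1$. The
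choice
\begin{equation}
 d_k=\delta_k\quad(0\le k<N-1),\qquad d_{N-1}=\sum_{i=1}^Nc_i\delta_{i-1}
 \label{eq:block}
\end{equation}
gives $P_k=w^k$ for $0\le k<N$ and $P_N=Q$. Concatenating two realizing lists of weights realizes
the product, because the second list uses nothing older than its own starting value.

Next let $Q=\sum_{i=2}^{2N}c_iw^i\in\cP_{N,2}$, and suppose that $c_{N+1}\ne0$ and
$c\triangleq\sum_{i=2}^{N+1}c_i\ne0$. These conditions hold at $Q=w^{N+1}$, so they hold on a dense
subset of the affine space $\cP_{N,2}$. Use \eqref{eq:block} to obtain
\[
 P_N=c^{-1}\sum_{i=2}^{N+1}c_iw^{i-1}.
\]
This polynomial has degree exactly $N$, so $w^N$ is a linear combination of $P_1,\dots,P_N$.
Evaluation at $w=1$ shows that the coefficients sum to one. Using them as the weights at time $N$
gives $P_{N+1}=w^{N+1}$. Backward differences then give $P_k=w^k$ for $N<k<2N$. Finally,
\[
 Q=w\Bigl(cP_N+\sum_{i=N+2}^{2N}c_iP_{i-1}\Bigr),
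\]
which is a permitted step at time $2N-1$. Hence $Q$ is realizable.

Any $Q\in\cP_{N,2r}$ is $\nu^{2r}$ times a product of $r(N-1)$ real polynomials of degree at most
two, each equal to one at $-1$. It is therefore a product of $r$ members of $\cP_{N,2}$.
Approximating each factor proves the density claim.

\emph{Part 3.}
Take an admissible loop with $\rho(Q(M_D))<1$, and let $T=rN$. Put
\[
 s_k=\begin{bmatrix}x_k\\z_k\end{bmatrix},\qquad
 F=\begin{bmatrix}A-BK_PC&-BK_I\end{bmatrix},\qquad H=CE^{-1}F,\qquad
 e_{k,j}=\delta_{k-j}-Hs_k ,
\]
and $e_k=(e_{k,0},\dots,e_{k,N-1})$. For fixed $h$, the pair $(s_k,e_k)$ is an invertible linear
function of the state. Since the weights sum to one and $F-BK_DH=E^{-1}F$,
\[
 Ax_k+Bu_k=Fs_k-BK_Dd_k=E^{-1}Fs_k-BK_D\sum_ja_{k,j}e_{k,j}.
\]
Now use $\Gamma_h=hI+O(h^2)$ and $\delta_{k+1}=h^{-1}C\Gamma_h(Ax_k+Bu_k)$. With $O(\cdot)$
denoting matrices,
\begin{align*}
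 s_{k+1}&=(I+hA_{\rm id}+O(h^2))s_k+O(h)e_k,\\
 e_{k+1,0}&=-M_D\textstyle\sum_ja_{k,j}e_{k,j}+O(h)s_k+O(h)e_k,\\
 e_{k+1,j}&=e_{k,j-1}+O(h)s_k+O(h)e_k,\qquad 1\le j<N .
\end{align*}
The transition matrix over one period is therefore
\[
 \begin{bmatrix}I+hTA_{\rm id}+O(h^2)&O(h)\\O(h)&\Pi+O(h)\end{bmatrix},\qquad
 \Pi e_0=\bigl(P_T(M_D)e_{0,0},\dots,P_{T-N+1}(M_D)e_{0,0}\bigr).
\]
The expression for $\Pi$ uses $a_{k,j}=0$ for $j>k$. The matrix $\Pi$ is block triangular with
diagonal blocks $Q(M_D),0,\dots,0$, so it is Schur. Choose a norm for $e$ in which
$\beta\triangleq\|\Pi\|<1$. Since $A_{\rm id}$ is Hurwitz, there are a Lyapunov norm for $s$ and
$\alpha>0$ such that the upper left block has norm at most $1-\alpha h$ for small $h$. Then
\[
 |s_T|+\sqrt h\,|e_T|\le\bigl(1-\alpha h+O(h^{3/2})\bigr)|s_0|
 +\bigl(\beta+O(\sqrt h)\bigr)\sqrt h\,|e_0| .
\]
For small $h$ the period map is a strict contraction, which proves exponential stability.
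\hfill$\square$

\emph{Proof of Proposition~\ref{prop:extremal}.}
We use the following result \cite[Thms.~III.3.1 and IV.1.5]{ST}. Let $\Sigma\subset\C$ be compact,
and let $\varpi\ge0$ be continuous on $\Sigma$ and positive on a set of positive capacity. Then
\begin{equation}
 \lim_{k\to\infty}\frac1k\log\min_{q\text{ monic},\,\deg q=k}\|\varpi^kq\|_\Sigma
 =\max_{\Sigma'\subset\Sigma}\Bigl(\log\capa\Sigma'+\int\log\varpi\,d\mu_{\Sigma'}\Bigr).
 \label{eq:MS}
\end{equation}
Here $\Sigma'$ ranges over compact sets of positive capacity, and $\mu_{\Sigma'}$ is the equilibrium
measure.

Substitute $\nu=(1-\zeta)/\zeta$. The members of $\cP_{N,r}$ become exactly the functions
$(\zeta-1)^r\zeta^{-rN}q(\zeta)$, with $q$ real and monic of degree $k=r(N-1)$. Take
$\Sigma=\zeta(\Omega)$, which does not contain zero, and
$\varpi=(|\zeta-1|\,|\zeta|^{-N})^{1/(N-1)}$. By symmetry, replacing the coefficients of $q$ by their
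real parts does not increase $\|\varpi^kq\|_\Sigma$. For $\Sigma'=\zeta(S)$, definition
\eqref{eq:green} shows that the expression maximized in \eqref{eq:MS} equals
$(g_S(0)-Ng_S(\infty))/(N-1)$. Multiplying by $(N-1)/N$ proves the claim. \hfill$\square$

\section{Proof of the Stability Criterion}
\label{app:criterion}

For $\nu\ne-1$ and $\omega\in(0,1]$, define the \emph{test loop}
\begin{equation}
 \dot x=u,\qquad y=x,\qquad K_D=\nu,\qquad K_P=2\omega(1+\nu),\qquad K_I=\omega^2(1+\nu).
 \label{eq:test}
\end{equation}
It is scalar if $\nu$ is real. Otherwise we identify $\C$ with $\R^2$, and the gains act by complex
multiplication. In both cases $\spec(M_D)=\{\nu,\bar\nu\}$. The ideal dynamics are
$\ddot z+2\omega\dot z+\omega^2z=0$, so the loop is admissible. Write $\log^+=\max(\log,0)$.

\begin{lemma}
\label{lem:transfer}
Consider an $N$-step formula or a $(\theta,\kappa)$-filter, with fast polynomials \eqref{eq:fast}.
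Let $S\subset\C\setminus\{-1\}$ be compact and of positive capacity, and let $0<\gamma<c$. Suppose
that for each $h>0$ there are infinitely many $k\ge1$ with
\begin{equation}
 I_k\triangleq\int\log^+|P_k|\,d\sigma_S\ge ck .
 \label{eq:mean}
\end{equation}
Then for every sequence $h_i>0$ there is $(\nu,\omega)\in S\times(0,1]$ whose test loop has a
solution satisfying \eqref{eq:growth} at $h=h_i$, for infinitely many $i$.
\end{lemma}

\begin{proof}
We show that the parameters with a large response have measure bounded below, uniformly in $k$, $h$,
and the weights. Put $\eta=(c-\gamma)/2$. Fix $h$ and an index $k$ satisfying \eqref{eq:mean}.

\emph{Step 1: the variable $\nu$.}
For $t\ne-1$ we have $(t-\nu)/(1+t)=(\zeta(\nu)-\zeta(t))/\zeta(\nu)$. Hence
\begin{equation}
 \int\log\Bigl|\frac{t-\nu}{1+t}\Bigr|\,d\sigma_S(\nu)=g_S(t)-g_S(\infty).
 \label{eq:factor}
\end{equation}
We claim that there is $b>0$, depending only on $S$, such that
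\begin{equation}
 \log|\nu-t|\le b+\int\log|\nu'-t|\,d\sigma_S(\nu')\qquad(\nu\in S,\ t\in\C).
 \label{eq:b}
\end{equation}
Let $R=\max_S|\nu|$ and $d=\frac12\operatorname{dist}(-1,S)$. If $|t|\ge2R$, then
$|\nu-t|\le3|\nu'-t|$ for all $\nu,\nu'\in S$. If $|t|<2R$, the left side of \eqref{eq:b} is at most
$\log3R$. The integral is at least $\log d$ when $|1+t|\le d$. When $|1+t|>d$, it is at least
$\log d-g_S(\infty)$ by \eqref{eq:factor}. This proves \eqref{eq:b}.

The polynomial $P_k$ is nonzero and has at most $k$ zeros. Summing \eqref{eq:b} over them gives
$\log^+|P_k|\le I_k+bk$ on $S$. Let $\pi_k$ be the $\sigma_S$-measure of the set where
$\log^+|P_k|>I_k-\eta k$. Then
\[
 I_k\le\pi_k(I_k+bk)+(1-\pi_k)(I_k-\eta k),
\]
so $\pi_k\ge\eta/(b+\eta)$. On that set, $|P_k(\nu)|>e^{(\gamma+\eta)k}$.

\emph{Step 2: the variable $\omega$.}
Start the test loop from $x_0=z_0=0$ and $y_{-j}=-jh$, so that $\delta_l=1$ for $l\le0$. For
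$l\ge0$, the exact equations are
\[
 \delta_{l+1}=-\nu\sum_ja_{l,j}\delta_{l-j}-(1+\nu)(2\omega x_l+\omega^2z_l),\qquad
 x_{l+1}=x_l+h\delta_{l+1},\qquad z_{l+1}=z_l+hx_l .
\]
Thus $\delta_k(\nu,\omega)$ is a polynomial, of degree at most $2k$ in $\omega$, and
$\delta_k(\nu,0)=P_k(\nu)$.

We use the Remez inequality \cite[Sec.~5.1]{BE} in the following form. If $\deg f\le l$ and
$|f|\le M$ on a subset of $[0,1]$ of measure at least $1-\epsilon$, then
\[
 \|f\|_{[0,1]}\le M\Bigl(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Bigr)^{l}.
\]
The case of complex coefficients follows by considering $\operatorname{Re}(e^{i\varphi}f)$. Choose
$\epsilon\in(0,1)$ so that the fraction equals $e^{\eta/2}$. For each $\nu$ found in Step 1, the set
of $\omega\in(0,1]$ with $|\delta_k(\nu,\omega)|>e^{\gamma k}$ has measure greater than $\epsilon$.
Otherwise the inequality would give $|P_k(\nu)|\le e^{(\gamma+\eta)k}$.

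\emph{Step 3: one loop for infinitely many $k$ and $i$.}
Give $S\times(0,1]$ the product of $\sigma_S$ and Lebesgue measure. For infinitely many $k$, the
Borel set $\{|\delta_k|>e^{\gamma k}\}$ has measure at least
$\epsilon_0\triangleq\epsilon\eta/(b+\eta)$. In a probability space, if infinitely many sets have
measure at least $\epsilon_0$, then so does the set of points that lie in infinitely many of them.
Hence the set $\mathcal B_h$ of parameters with $|\delta_k|>e^{\gamma k}$ infinitely often has
measure at least $\epsilon_0$. Since $\epsilon_0$ does not depend on $h$, the same fact gives a point
that lies in $\mathcal B_{h_i}$ for infinitely many $i$. At this point, $h_i\delta_k=x_k-x_{k-1}$
yields \eqref{eq:growth}.
\end{proof}

\emph{Proof of Theorem~\ref{thm:criterion}.}
Suppose $\Lambda_N(\Omega)<0$. For large $r$, Proposition~\ref{prop:extremal} gives
$Q\in\cP_{N,2r}$ with $\|Q\|_\Omega<1$. By part 2 of Proposition~\ref{prop:poly}, we may take $Q$
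realizable. By part 3, its periodic weights cover $\Omega$.

Suppose $0<\gamma<\Lambda_N(\Omega)$. Choose $S\subset\Omega$ with
$c\triangleq g_S(0)/N-g_S(\infty)>\gamma$. For any formula and any $h$, part 1 of
Proposition~\ref{prop:poly} gives
\[
 P_{rN}(\nu)=\prod_{l}\frac{t_l-\nu}{1+t_l}.
\]
There are at most $rN$ factors, and at least $r$ of the $t_l$ are zero. By \eqref{eq:factor} and
$g_S\ge0$,
\[
 \int\log|P_{rN}|\,d\sigma_S\ge r\,g_S(0)-rNg_S(\infty)=c\,rN .
\]
Lemma~\ref{lem:transfer} now supplies the required loop. Its spectrum lies in $\Omega$ by symmetry,
and it is scalar if $\Omega\subset\R$. Taking $h_i\to0$ shows that the formula does not cover
$\Omega$. \hfill$\square$

\section{Proof of the Threshold Formulas}
\label{app:thresholds}

We first prove
\begin{equation}
 \Lambda_N([0,L])=-\frac{V_N(L)}N,\qquad
 \Lambda_N(\Delta_L)=-\frac{V_N(L^2+2L)+N\log(1+2/L)}{2N}.
 \label{eq:values}
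\end{equation}
Write $G_S(\cdot,\cdot)$ for the Green function of the complement of an arc $S$ in the Riemann
sphere. By symmetry of the Green function, $g_S(t)=G_S(-1,t)$.

\emph{The interval.}
Let $S_0=[N^{-2},1]$. The function $\phi(\xi)=\sqrt{(1-N^2\xi)/(1-\xi)}$ maps the complement of
$S_0$ conformally onto the right half-plane, with $\phi(0)=1$ and $\phi(\infty)=N$. Therefore
\begin{equation}
 \psi(\xi)\triangleq NG_{S_0}(\xi,\infty)-G_{S_0}(\xi,0)
 =N\log\Bigl|\frac{\phi(\xi)+N}{\phi(\xi)-N}\Bigr|-\log\Bigl|\frac{\phi(\xi)+1}{\phi(\xi)-1}\Bigr| .
 \label{eq:psi}
\end{equation}
In particular, $\psi(-1/L)=V_N(L)$. For $S=[L/N^2,L]$, scaling gives $Ng_S(\infty)-g_S(0)=V_N(L)$.
Hence $\Lambda_N([0,L])\ge-V_N(L)/N$.

For the reverse inequality, let $J_r$ be the Jacobi polynomial of degree $r(N-1)$ that is orthogonal
on $[0,1]$ for the weight $\xi^{2r}$, normalized by $J_r(1)=1$. Its zeros lie in $(0,1)$. Its
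standard expansion gives
\begin{equation}
 Z_r(\xi)\triangleq\xi^rJ_r(\xi)
 =\sum_{j=r}^{rN}\frac{(-1)^{rN-j}\,(rN+j)!}{(j-r)!\,(j+r)!\,(rN-j)!}\,\xi^j .
 \label{eq:Z}
\end{equation}
For a nondecreasing weight on a bounded interval, the square root of the weight times the modulus of
an orthogonal polynomial is largest at the right endpoint \cite[Thm.~7.2]{Sze}. Thus
$\|Z_r\|_{[0,1]}=1$.

At $\xi=-1/L$, all terms of \eqref{eq:Z} have the same sign. Keep only $j=\lfloor\tau r\rfloor$, with
$\tau$ as in \eqref{eq:V}. Stirling's formula gives
\begin{align}
 \liminf_{r\to\infty}\frac1r\log|Z_r(-1/L)|
 &\ge\log\frac{(N+\tau)^{N+\tau}}{(\tau-1)^{\tau-1}(\tau+1)^{\tau+1}(N-\tau)^{N-\tau}L^\tau}
 \nonumber\\
 &=V_N(L)+\tau\log\frac{N^2-\tau^2}{(\tau^2-1)L}=V_N(L).
 \label{eq:stirling}
\end{align}
The polynomial $Q_r(\nu)=Z_r(\nu/L)/Z_r(-1/L)$ belongs to $\cP_{N,r}$, and its norm on $[0,L]$ is
$1/|Z_r(-1/L)|$. Proposition~\ref{prop:extremal} and \eqref{eq:stirling} complete the first identity
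in \eqref{eq:values}.

\emph{The disk.}
Put $\chi=2\nu/L-1$ and $X(\nu)=(1+\chi)^2/(4\chi)$. Then $X(\nu)\in[0,1]$ if and only if
$|\chi|=1$, that is, $\nu\in\partial\Delta_L$. At $\nu=-1$ we have $|\chi|=1+2/L$ and
$X=-1/(L^2+2L)$.

By \eqref{eq:Z}, the function $\chi^{rN}Z_r(X(\nu))$ is a real polynomial in $\nu$ of degree $2rN$,
divisible by $\nu^{2r}$. Its modulus is at most one on $\partial\Delta_L$, and hence on $\Delta_L$.
Dividing by its value at $-1$ gives a member of $\cP_{N,2r}$. Proposition~\ref{prop:extremal} and
\eqref{eq:stirling}, with $L^2+2L$ in place of $L$, show that $\Lambda_N(\Delta_L)$ is at most the
value in \eqref{eq:values}.

Conversely, let $S=X^{-1}(S_0)$, which is an arc of $\partial\Delta_L$ that avoids zero. Set
\[
 U(\nu)=\tfrac12\psi(X(\nu))+\tfrac N2\log|\chi| .
\]
The logarithmic singularities at $\chi=0$ cancel, so $U$ is harmonic in $\C\setminus(S\cup\{0\})$.
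It tends to zero on $S$. It equals $\log|\nu|+O(1)$ near zero and $N\log|\nu|+O(1)$ near infinity.
By the maximum principle, $U=NG_S(\cdot,\infty)-G_S(\cdot,0)$. Hence
$\Lambda_N(\Delta_L)\ge-U(-1)/N$, which is the value in \eqref{eq:values}.

\emph{Proof of Theorem~\ref{thm:thresholds}.}
Parts 2 and 3 follow from \eqref{eq:values} and Theorem~\ref{thm:criterion}. For part 1, we have
$V_N(L)>0$, so $\|Q_r\|_{[0,L]}<1$ for large $r$. Split the $r(N-1)$ positive zeros of $Q_r$ into
$r$ groups of size $N-1$. This writes $Q_r$ as a product of $r$ factors of the form
\[
 w\prod_{l=1}^{N-1}\frac{w+t_l}{1+t_l},\qquad w=-\nu,\quad t_l>0 .
\]
Each factor lies in $\cP_{N,1}$ and has nonnegative coefficients in $w$. Thus \eqref{eq:block}
realizes it with nonnegative weights. Each factor also has modulus at most $|\nu|$ on $\mathbb D$.
So $|Q_r|<1$ on $[0,L]\cup\mathbb D$, and Proposition~\ref{prop:poly} applies.

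It remains to evaluate the thresholds. We have $L_N=(N^2-\tau_N^2)/(\tau_N^2-1)$, where $\tau_N$ is
the solution in $(1,N)$ of
\[
 (N+\tau)^N(\tau-1)=(N-\tau)^N(\tau+1).
\]
For $N=2$ this reads $3\tau^2=4$, so $L_2=8$. For $N=3$ it reads $\tau^4+18\tau^2=27$, so
$L_3=9+6\sqrt3$. For fixed $\tau$, the quantity
$N\log\frac{N+\tau}{N-\tau}=2\tau+\frac{2\tau^3}{3N^2}+\cdots$ decreases strictly to $2\tau$ as $N$
grows. Hence $\tau_N$ increases strictly to the solution $\tau_\infty=1.19967\ldots$ of
$2\tau=\log\frac{\tau+1}{\tau-1}$. This equation is $\tau=\coth\tau$, and the limit of $L_N/N^2$
follows.

Finally, for $L=cN$ with $c>0$ fixed,
\[
 V_N(L^2+2L)+N\log(1+2/L)\longrightarrow2\Bigl(\frac{1+\sqrt{1+c^2}}c-\arsinh c\Bigr).
\]
Both sides decrease strictly in $c$, and the limit changes sign at $c_\infty$. Therefore
$D_N/N\to c_\infty$. \hfill$\square$

\section{Proof of the Filter Bound}
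\label{app:filter}

An $N'$-step formula with nonnegative weights satisfies \eqref{eq:filter}, because
$e^{N'/\theta}\le\kappa$. So Theorem~\ref{thm:thresholds} gives the second assertion of
Proposition~\ref{prop:filter}.

For the first assertion, note that $N\ge3$. By Appendix~\ref{app:thresholds},
$4/3<\tau_N^2<1.44$. It follows that $L_N>N^2$ and $(L_N+1)/(N^2-1)=1/(\tau_N^2-1)<3$. Decreasing
$L$ only strengthens the assertion, so we may assume that $L>L_N$ and $L+1\le3(N^2-1)$. Let
$S=[L/N^2,L]$ and $\mathcal D=\{|\nu|\le1/\kappa\}$. These sets are disjoint, and neither
contains $-1$.

On $\mathcal D$ we have $|P_k|\le e^{-k/\theta}$ for all $k$. This is clear for $k\le0$, and
\eqref{eq:filter} gives the induction step
\[
 |P_{k+1}|\le\kappa^{-1}\sum_j|a_{k,j}|e^{-(k-j)/\theta}\le e^{-(k+1)/\theta}.
\]
On $\partial\mathcal D$, the value $\phi=\phi(\nu/L)$ satisfies
$|\phi^2-1|=(N^2-1)|\nu|/|L-\nu|\ge1/(3\kappa)$. Hence
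\[
 \Bigl|\frac{\phi+1}{\phi-1}\Bigr|=\frac{|\phi+1|^2}{|\phi^2-1|}\le2+\frac4{|\phi^2-1|}\le14\kappa .
\]
The first term in \eqref{eq:psi} is nonnegative. Therefore
$\psi(\nu/L)\ge-\log(14\kappa)\ge-N/\theta$ on $\partial\mathcal D$.

For $k\ge1$, let $v_k\ge0$ be the harmonic function on the complement of $S$ in the sphere with
boundary values $\log^+|P_k|$. The function
\[
 \log|P_k(\nu)|-\frac kN\psi(\nu/L)-v_k(\nu)
\]
is subharmonic in $\C\setminus(S\cup\mathcal D)$. It is bounded above near infinity because
$\deg P_k\le k$. Its upper limits on $S$ and on $\partial\mathcal D$ are nonpositive. By the maximum
principle it is nonpositive at $-1$. Since $P_k(-1)=1$, this says
\[
 \int\log^+|P_k|\,d\sigma_S=v_k(-1)\ge-\frac kN V_N(L).
\]
Here $V_N(L)<0$, so Lemma~\ref{lem:transfer} with $h_i\to0$ completes the proof. \hfill$\square$

\end{document}
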